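# THE EXACT ERROR TOLERANCE OF INTERIOR PROXIMAL-LIKE ALGORITHMS FOR CONVEX SECOND-ORDER CONE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan and Chen [*SIAM J. Optim.*, 19 (2008), pp. 883–910] proved that their approximate proximal-like algorithm over $\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_N}$ converges in objective value if the step sizes are bounded above and away from zero and the errors satisfy $\epsilon_k=o(1/k)$. We determine how far this condition can be relaxed, for such step sizes, nonincreasing tolerances, and problems that satisfy their standing assumptions and have a nonempty bounded solution set. Let $\phi$ be the kernel and $d_j=\max\{n_j-2,0\}$. If $\sum_jd_j-\max_jd_j\le2$, or if $t\phi''(t)\to0$ as $t\to0^+$, then convergence is guaranteed if and only if $\epsilon_k\to0$. In all other cases it is guaranteed if and only if $\epsilon_k=o(1/\ln k)$. For the entropy kernel, vanishing errors are thus harmless on $\mathcal K^n\times\mathcal K^4$ for every $n$, but not on $\mathcal K^5\times\mathcal K^5$. The lower bound comes from a nonsmooth strongly convex program whose iterates accumulate on a fractal arc of nonoptimal points.

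**Key words.** proximal method, second-order cone, nonsummable errors, lower bound, Morse–Sard theorem

**AMS subject classifications.** 65K05, 90C25

## 1. Introduction.

This paper concerns the convex second-order cone program

$$\min\ f(\zeta)\quad\text{s.t.}\quad A\zeta+b\in\mathcal K:=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_N}, \tag{1}$$

where $f:\mathbb R^m\to(-\infty,+\infty]$ is closed, proper, and convex, and $\mathcal K^n=\{(x_0,\hat x)\in\mathbb R\times\mathbb R^{n-1}: x_0\ge\|\hat x\|\}$ is the second-order cone (SOC). The optimal value is denoted by $f_*$.

Extending Eggermont's entropy-like method [8], Pan and Chen [11] associated a distance-like function $D$ with each kernel $\phi$ in a class $\Phi$. Their approximate proximal-like algorithm (APM) generates points $\zeta^k$, with $x^k:=A\zeta^k+b\in\operatorname{int}\mathcal K$, such that

$$g^k\in\partial_{\epsilon_k}f(\zeta^k),\qquad \mu_kg^k+A^T\nabla_xD(x^k,x^{k-1})=0. \tag{2}$$

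Here $\mu_k>0$ is the step size, $\epsilon_k\ge0$ is the tolerance, and $\partial_\epsilon$ is the $\epsilon$-subdifferential. Put $\sigma_k=\mu_1+\cdots+\mu_k$. They showed that $f(\zeta^k)\to f_*$ if $\sigma_k\to\infty$ and $\sigma_k\epsilon_k/\mu_k\to0$ [11, Proposition 5.2(a)]. When

$$0<\underline\mu\le\mu_k\le\bar\mu<\infty, \tag{3}$$

this requires $\epsilon_k=o(1/k)$.

Conditions of this type, or summability of the errors, are also used in related frameworks [2, 15, 17]. From $\epsilon_k\to0$ alone, the usual argument gives only $\liminf f(\zeta^k)=f_*$. Nonsummable errors have been analyzed for the Euclidean subgradient method on semialgebraic functions [6]. The APM presents a further difficulty: like other Bregman-type methods, it has nonoptimal stationary points on the boundary, near which it can linger [7]. Can vanishing errors lead it back to such points infinitely often?

We show that the answer depends on just two numbers,

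$$\kappa:=\lim_{t\to0^+}t\phi''(t),\qquad \nu(\mathcal K):=\sum_{j=1}^Nd_j-\max_jd_j,\quad\text{where } d_j:=\max\{n_j-2,0\}.$$

Assume (3), let $\{\epsilon_k\}$ be nonincreasing, and consider the problems over $\mathcal K$ that satisfy the assumptions of [11] and have a nonempty bounded solution set. Every run of the APM on every such problem converges in objective value if and only if

$$\begin{cases}\epsilon_k\to0&\text{when }\kappa=0\text{ or }\nu(\mathcal K)\le2,\\ \epsilon_k\ln k\to0&\text{when }\kappa>0\text{ and }\nu(\mathcal K)\ge3.\end{cases} \tag{4}$$

The entropy kernel has $\kappa=1$. For this kernel, the first line covers $\mathcal K^n$, $\mathcal K^n\times\mathcal K^4$, and $\mathcal K^n\times\mathcal K^3\times\mathcal K^3$ for every $n$, with any number of additional linear inequalities. The minimal cones in the second line are

$$\mathcal K^5\times\mathcal K^5,\qquad \mathcal K^4\times\mathcal K^4\times\mathcal K^3,\qquad \mathcal K^3\times\mathcal K^3\times\mathcal K^3\times\mathcal K^3.$$

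Informally, small errors can raise the objective substantially only while some blocks of $x^k$ are extremely close to the boundary. A block must give up this closeness in order to change direction, so the other blocks must hold the iterate while it turns. These blocks must then trace an arc of critical points along which the objective is not constant. Such arcs go back to Whitney [16], and with the regularity available here they need three angular dimensions. Both halves of (4) rest on this mechanism, which to our knowledge is new.

Several tools are borrowed. The logarithmic upper bound adapts the last-iterate argument of [10, 14]. For the deterministic projected subgradient method with constant steps, the analogous logarithm disappears in every fixed dimension [5], in contrast with the second line of (4). Combining a Lyapunov function with a Sard property is standard in stochastic approximation [4], and Ríos-Zertuche [12] used the failure of that property to build nonconvex counterexamples for the subgradient method. Our arc is obtained from Assouad's snowflake curve [1].

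Section 2 collects known facts, and section 3 studies $D$ near the boundary. Section 4 proves the convergence results, including the sufficiency of $\epsilon_k\to0$ on every $\mathcal K$ when $f$ is semialgebraic or sufficiently smooth. Section 5 constructs the counterexample and proves (4). Section 6 concludes.

The blocks of $x\in\mathcal K$ are written $x_1,\dots,x_N$. The letter $C$ denotes a positive constant that may change from line to line.

## 2. Preliminaries.

Appending a zero row to $(A,b)$ turns a factor $\mathcal K^1$ into $\mathcal K^2$ without changing the algorithm, so we take all $n_j\ge2$. Each $x=(x_0,\hat x)\in\mathbb R^n$ has the spectral factorization $x=\lambda_1(x)u_x^{(1)}+\lambda_2(x)u_x^{(2)}$, where

$$\lambda_i(x)=x_0+(-1)^i\|\hat x\|,\qquad u_x^{(i)}=\tfrac12\big(1,(-1)^i\omega_x\big).$$

Here $\omega_x=\hat x/\|\hat x\|$, or any unit vector if $\hat x=0$. Put $e=(1,0,\dots,0)$, and for a scalar function $\varphi$ put $\varphi^{\rm soc}(x)=\sum_i\varphi(\lambda_i(x))u_x^{(i)}$.

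The class $\Phi$ consists of the closed proper convex functions $\phi$ with domain $[0,\infty)$ such that

- (C.1) $\phi$ is strictly convex;
- (C.2) $\phi\in C^2(0,\infty)$ and $\phi''(t)\to\infty$ as $t\to0^+$;
- (C.3) $\psi(t):=t\phi'(t)-\phi(t)$ is convex on $(0,\infty)$;
- (C.4) $\phi'$ is SOC-concave, i.e., $\langle z,(\phi')^{\rm soc}(\cdot)\rangle$ is concave on $\operatorname{int}\mathcal K^n$ for all $n$ and all $z\in\mathcal K^n$.

By (C.2) and (C.3), $\chi(t):=t\phi''(t)=\psi'(t)$ is positive and nondecreasing, so $\kappa\in[0,\infty)$ exists. We set $\chi(0)=\kappa$. By (C.4), $\phi''$ is nonincreasing. Moreover,

$$\kappa/t\le\phi''(t)\le\chi(M)/t\qquad(0<t\le M). \tag{5}$$

Examples 3.1, 3.2, and 3.4 of [11] have $\kappa>0$, and Example 3.3 has $\kappa=0$.

For $x\in\operatorname{int}\mathcal K^n$ and $z\in\mathcal K^n$, the distance-like function of [11] can be written as

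$$D(x,z)=\sum_{i=1}^2\Big[\phi(\lambda_i(z))+\psi(\lambda_i(x))-2\phi'(\lambda_i(x))\langle z,u_x^{(i)}\rangle\Big]. \tag{6}$$

Let $H(x):=2\nabla(\phi')^{\rm soc}(x)$ and $P(x,y):=H(x)(y-x)$, and abbreviate $\lambda_i=\lambda_i(x)$. By [11, Lemma 2.2], $H(x)$ is symmetric. It has eigenvalue $2\phi''(\lambda_i)$ on $u_x^{(i)}$ and eigenvalue $2a(x)$ on the orthogonal complement of these two vectors, where $a(x)$ is the mean value of $\phi''$ on $[\lambda_1,\lambda_2]$.

For $y\in\mathcal K^n$, write $y=y^{(1)}u_x^{(1)}+y^{(2)}u_x^{(2)}+y^\perp$ with $y^{(i)}=2\langle y,u_x^{(i)}\rangle\ge0$. Then

$$P(x,y)=2\sum_{i=1}^2\phi''(\lambda_i)\,(y^{(i)}-\lambda_i)\,u_x^{(i)}+2a(x)\,y^\perp, \tag{7}$$

and direct computation gives

$$\|y^\perp\|^2\le y^{(1)}y^{(2)},\qquad y^{(1)}=\lambda_1(y)+\tfrac12\|\hat y\|\,\|\omega_x-\omega_y\|^2. \tag{8}$$

**LEMMA 2.1** (see [11, Propositions 4.1 and 4.2]). *For $x,y\in\operatorname{int}\mathcal K^n$ and $z\in\mathcal K^n$, we have $D(x,z)\ge0$, $D(x,x)=0$, $\nabla_xD(x,y)=-P(x,y)$, and*

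$$\langle P(x,y),z-x\rangle\ge D(x,z)-D(y,z).$$

On a product of cones, $D$ is summed over the blocks, while $P$ and $e$ are defined blockwise.

## 3. Boundary properties of distance-like functions.

In this section we work in one cone $\mathcal K^n$. We first estimate a single step from $y$ to $x$.

**LEMMA 3.1.** *Let $x,y\in\operatorname{int}\mathcal K^n$ with $\lambda_2(x),\lambda_2(y)\le M$, and let $p=P(x,y)$. The following hold with $C$ depending only on $M$ and $\phi$.*

(a) *$p+2\chi^{\rm soc}(x)\in\mathcal K^n$, $\ |\langle p,x\rangle|\le C$, and $\langle p,y-x\rangle\ge2\phi''(M)\|y-x\|^2$.*

(b) *If $\|p\|\le M$, then $y^{(i)}\le C/\phi''(\lambda_i(x))$ for $i=1,2$.*

(c) *If $\|p\|\le M$ and $\kappa>0$, then*

$$y^{(i)}\le C\lambda_i(x),\qquad \lambda_2(y)\le C\lambda_2(x),\qquad \|\hat y\|\,\|\omega_x-\omega_y\|^2\le C\lambda_1(x).$$

*Proof.* (a) For $z\in\mathcal K^n$, the function $t\mapsto\langle z,(\phi')^{\rm soc}(x+ty)\rangle$ is concave on $[0,\infty)$ and bounded below by $\phi'(\lambda_1(x))\langle z,e\rangle$. Its derivative at $0$ is therefore nonnegative, and self-duality gives $H(x)y\in\mathcal K^n$. The first two claims now follow from $H(x)x=2\chi^{\rm soc}(x)$ and the symmetry of $H(x)$. The third holds because all eigenvalues of $H(x)$ are at least $2\phi''(M)$.

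(b) By (7), $\phi''(\lambda_i)y^{(i)}=\chi(\lambda_i)+\langle p,u_x^{(i)}\rangle\le C$.

(c) The first bound follows from (b) and (5). The others follow from $\lambda_2(y)\le y^{(1)}+y^{(2)}$ and from (8). ∎

**LEMMA 3.2.** *Suppose that, along a sequence of pairs $x,y\in\operatorname{int}\mathcal K^n$, we have $x\to\bar x$, $y\to\bar x$, and $P(x,y)\to\bar p$.*

(a) *If $\bar x\in\operatorname{int}\mathcal K^n$, then $\bar p=0$. If $\bar x\in\operatorname{bd}\mathcal K^n\setminus\{0\}$, then $\bar p\in\mathbb R\,u_{\bar x}^{(1)}$. In all cases $\langle\bar p,\bar x\rangle=0$.*

(b) *If $\kappa=0$, then $\bar p\in\mathcal K^n$.*

*Proof.* (a) Only the case $\bar x\in\operatorname{bd}\mathcal K^n\setminus\{0\}$ needs an argument. The coefficient of $u_x^{(2)}$ in (7) tends to zero. On $[\lambda_1,\lambda_2]$ we have $\phi''(t)\le\phi''(\lambda_1)^{1/4}(C/t)^{3/4}$, so $a(x)\le C\phi''(\lambda_1)^{1/4}$. By (8) and Lemma 3.1(b), $\|y^\perp\|\le C\phi''(\lambda_1)^{-1/2}$. Hence $a(x)y^\perp\to0$ by (C.2).

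(b) Lemma 3.1(a) gives $\bar p+2\chi^{\rm soc}(\bar x)\in\mathcal K^n$. If $\bar x=0$, this is the claim. If $\bar x$ is a nonzero boundary point, it gives $\langle\bar p,u_{\bar x}^{(1)}\rangle\ge0$, and we apply (a). ∎

The next lemma treats averages over many steps.

**LEMMA 3.3.** *Let $\kappa>0$. Consider a sequence of finite strings $x^0,\dots,x^T\in\operatorname{int}\mathcal K^n$ with $T\to\infty$ and $x^0\to\bar x$. Suppose that all $x^k$ and $p^k:=P(x^k,x^{k-1})$ are uniformly bounded. For $z\in\mathcal K^n$, put*

$$\ell(z):=\liminf\frac1T\sum_{k=1}^T\langle p^k,z-x^k\rangle .$$

(a) *$\ell(0)\ge0$.*

(b) *If $|\ln\lambda_1(x^0)|=o(T)$, in particular if $\bar x\in\operatorname{int}\mathcal K^n$, then $\ell\ge0$ on $\mathcal K^n$.*

(c) *If $\bar x\in\operatorname{bd}\mathcal K^n\setminus\{0\}$, there is $C$ such that $\ell(z)\ge-C\langle z,u_{\bar x}^{(1)}\rangle$ for all $z\in\mathcal K^n$.*

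*Proof.* By (5), $-\phi'(t)\le C(1+|\ln t|)$ for bounded $t>0$. Lemma 2.1 and (6) therefore give

$$\sum_{k=1}^T\langle p^k,z-x^k\rangle\ge-D(x^0,z)\ge-C_z-C\sum_{i=1}^2|\ln\lambda_i(x^0)|\,\langle z,u_{x^0}^{(i)}\rangle, \tag{9}$$

where only $C_z$ depends on $z$. This proves (a) and (b).

For (c), we apply (9) to a modified string that starts farther from the boundary. Put $\bar u=u_{\bar x}^{(1)}$ and $u_k=u_{x^k}^{(1)}$. By Lemma 3.1(c), there is $Q>1$ such that $\lambda_2(x^k)\ge Q^{-T}$ for all $k$ when $T$ is large. Let $\tau=(4Q)^{-T}$. Let $k_*$ be the first index with $\lambda_1(x^{k_*})>\tau$, and set $k_*=T+1$ if there is none.

For $k<k_*$ we have $\|\hat x^k\|\ge Q^{-T}/4$. Lemma 3.1(c) then gives $\|u_k-u_{k-1}\|\le C2^{-T}$ for $1\le k<k_*$. Thus $u_k=\bar u+o(1)$, uniformly for $k<k_*$. Define

$$\tilde x^k=\begin{cases}x^k+\tau u_k,&k<k_*,\\ x^k,&k\ge k_*,\end{cases}\qquad \tilde p^k=P(\tilde x^k,\tilde x^{k-1}).$$

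For $k>k_*$, the terms of the two sums agree. If $1\le k_*\le T$, then $\tilde p^{k_*}-p^{k_*}=\tau H(x^{k_*})u_{k_*-1}$ is bounded by (5), so this term does not affect the average in the limit.

Now let $1\le k<k_*$, $y=x^{k-1}$, and $\tilde y=\tilde x^{k-1}$. The points $x^k$ and $\tilde x^k$ have the same spectral vectors. Their spectral values are $(\lambda_1,\lambda_2)$ and $(\lambda_1+\tau,\lambda_2)$, where $\lambda_1\le\tau\le4^{-T}\lambda_2$. Also, $y^{(i)}\le C\lambda_i$ and $0\le\tilde y^{(i)}-y^{(i)}\le\tau$. Comparing $p^k$ and $\tilde p^k$ by means of (5), (7), and (8), we find the following.

- Both coefficients of $u_k$ are bounded.
- The coefficients of $u_{x^k}^{(2)}$ differ by at most $2\phi''(\lambda_2)\tau\le C4^{-T}$.
- Each remaining component has norm at most $C\sqrt\varrho\,\ln(1/\varrho)$, where $\varrho\le2\cdot4^{-T}$ is the corresponding ratio of spectral values.

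So $\tilde p^k-p^k$ is a bounded multiple of $u_k$ plus $o(1)$. Since $\langle u_k,x^k\rangle\le\tau$ and $\|\tilde x^k-x^k\|\le\tau$, we obtain, uniformly for $1\le k<k_*$,

$$\langle p^k,z-x^k\rangle\ge\langle\tilde p^k,z-\tilde x^k\rangle-C\langle z,\bar u\rangle-o(1).$$

Finally, $\tilde x^0\to\bar x$ and $\lambda_1(\tilde x^0)\ge\tau$. By (9), the average for the modified string is at least $-C\ln(4Q)\langle z,\bar u\rangle-o(1)$. This proves (c). ∎

## 4. Approximate proximal-like algorithm with nonsummable errors.

We use the following assumptions, the first two of which are those of [11].

- (A1) $f_*>-\infty$, and $A\zeta+b\in\operatorname{int}\mathcal K$ for some $\zeta\in\operatorname{dom}f$.
- (A2) $A$ has full column rank.
- (A3) The solution set of (1) is nonempty and bounded.

Put $F(x)=f(\zeta)$ if $x=A\zeta+b\in\mathcal K$, and $F(x)=+\infty$ otherwise. Under (A1) and (A2), $F$ is closed, proper, and convex. Given a sequence generated by the APM, let $F_k=F(x^k)$ and $p^k=P(x^k,x^{k-1})$. Since $\mu_kg^k=A^Tp^k$,

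$$\mu_k\,[F(z)-F_k+\epsilon_k]\ge\langle p^k,z-x^k\rangle\qquad\text{for all }z. \tag{10}$$

Taking $z=x^{k-1}$ gives

$$F_k-F_{k-1}\le\epsilon_k-\mu_k^{-1}\langle p^k,x^{k-1}-x^k\rangle\le\epsilon_k. \tag{11}$$

We begin with a result valid for all cones and kernels. Part (a) is standard, and part (b) uses the tail averages of [10, 14].

**PROPOSITION 4.1.** *Let $\phi\in\Phi$, and assume* (A1) *and* (A2).

(a) *If $\sigma_k\to\infty$ and $\epsilon_k\to0$, then $\liminf f(\zeta^k)=f_*$.*

(b) *If* (3) *holds, then $\limsup f(\zeta^k)-f_*\le\limsup\epsilon_k\ln k$.*

*Proof.* Fix $r$. For $1\le i\le r$, put $W_i=\sum_{k=i}^r\mu_k$ and $S_i=W_i^{-1}\sum_{k=i}^r\mu_k(F_k-\epsilon_k)$. By (10) and Lemma 2.1,

$$S_{i+1}\le F(z)+D(x^i,z)/W_{i+1}\qquad(0\le i<r,\ z\in\operatorname{dom}F).$$

The case $i=0$ gives (a) as $r\to\infty$. For $i\ge1$, the choice $z=x^i$ gives $S_{i+1}\le F_i$, whence

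$$W_iS_i=\mu_i(F_i-\epsilon_i)+W_{i+1}S_{i+1}\ge W_iS_{i+1}-\mu_i\epsilon_i.$$

Divide by $W_i$, sum over $i$, and use $F_r=S_r+\epsilon_r$ to get

$$F_r\le F(z)+\frac{D(x^0,z)}{\sigma_r}+\sum_{k=1}^r\frac{\mu_k\epsilon_k}{W_k}.$$

Suppose that $E:=\limsup\epsilon_k\ln k$ is finite. The terms with $k\le r/2$ contribute $O(r^{-1}\sum_{k\le r}\epsilon_k)=o(1)$. In the other terms $\epsilon_k\le(E+o(1))/\ln r$. Since $\mu_k/W_k\le\ln(W_k/W_{k+1})$ for $k<r$, we have $\sum_k\mu_k/W_k\le\ln r+O(1)$. Part (b) follows. ∎

We next ask when the logarithm can be removed. In the following three lemmas we assume (A1)–(A3), $\inf\mu_k>0$, $\epsilon_k\to0$, and

$$\bar f:=\limsup F_k>f_*. \tag{12}$$

For $f_*<\alpha<\beta<\bar f$, an *$(\alpha,\beta)$-ascent* is a sequence of integer intervals $[l,r]$ with $l\to\infty$ such that

$$F_l\le\alpha<F_k\le\beta<F_{r+1}\qquad(l<k\le r).$$

Ascents exist by Proposition 4.1(a) and (11), and (11) forces $r-l\to\infty$. A subsequence of an ascent is an ascent.

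Given an ascent and $\alpha<\alpha'<\beta'<\beta$, let $l'$ be the last index in $[l,r]$ with $F_{l'}\le\alpha'$. Let $r'+1$ be the first later index with $F_{r'+1}>\beta'$. Apart from finitely many terms, the intervals $[l',r']\subseteq[l,r]$ form an $(\alpha',\beta')$-ascent, which we call a *subascent*. By (11) and the choice of $l'$,

$$r-r'\to\infty,\qquad F_k>\alpha'\quad(l'<k\le r). \tag{13}$$

**LEMMA 4.1.** *Along an ascent, the points $x^k$ $(l\le k\le r)$ and the quantities $\mu_k,p^k$ $(l<k\le r)$ are uniformly bounded.*

*Proof.* By (A3), the set $\{F\le\beta\}$ is compact. Lemma 3.1(a) then gives $p^k+Ce\in\mathcal K$ and $|\langle p^k,x^k\rangle|\le C$. Taking a minimizer $z$ in (10) yields $\mu_k(\alpha-f_*-\epsilon_k)\le C$, so $\mu_k$ is bounded. Taking $z\in\operatorname{dom}F\cap\operatorname{int}\mathcal K$ now bounds $\langle p^k+Ce,z\rangle$ from above. As $z$ is interior and $p^k+Ce\in\mathcal K$, this bounds $p^k$. ∎

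**LEMMA 4.2.** *For every $(\alpha,\beta)$-ascent, there are an accumulation point $\bar x$ of the points $x^l$ and a vector $\bar s$ such that*

$$F(\bar x)=\alpha,\qquad F(z)\ge\alpha+\langle\bar s,z\rangle\quad\text{for all }z,$$

*and each pair $(\bar x_j,\bar s_j)$ satisfies the conclusions of Lemma* 3.2.

*Proof.* Since $F_{l+1}>F_l$, (11) and Lemmas 3.1(a) and 4.1 give $\|x^{l+1}-x^l\|^2\le C\epsilon_{l+1}\to0$. Pass to a subsequence on which $x^l\to\bar x$, $p^{l+1}\to\bar p$, and $\mu_{l+1}\to\mu>0$, and put $\bar s=\bar p/\mu$. Lemma 3.2 applies in each block, so $\langle\bar s,\bar x\rangle=0$. Taking limits in (10) with $k=l+1$ gives the stated inequality. Lower semicontinuity gives $F(\bar x)\le\alpha$, and hence equality. ∎

Order the factors so that $n_1$ is largest. Then $\nu(\mathcal K)=\sum_{j\ge2}d_j$. For $x\in\mathcal K$, let

$$J_0(x)=\{j\ge2:x_j=0\},\qquad J_1(x)=\{j\ge2:x_j\in\operatorname{bd}\mathcal K^{n_j}\setminus\{0\}\}.$$

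For $G\subseteq\mathcal K^{n_1}$, let $V(G)$ be the set of numbers $c$ with the following property. There are $C>0$ and $\bar x\in\mathcal K$ with $\bar x_1\in G$ and $F(\bar x)\le c$ such that

$$F(z)\ge c-C\sum_{j\in J_1(\bar x)}\langle z_j,u_{\bar x_j}^{(1)}\rangle \tag{14}$$

whenever $z\in\mathcal K$, $z_1\in G$, and $z_j=0$ for all $j\in J_0(\bar x)$.

**LEMMA 4.3.** *If $\nu(\mathcal K)\le2$, then $V(G)$ has Lebesgue measure zero.*

*Proof.* Choose $\bar x(c)$ for each $c\in V(G)$. Split $V(G)$ into countably many classes, on each of which $J_0$ and $J_1$ are fixed and both $C$ and $\|\bar x(c)\|$ are bounded. Put $\omega(c)=(\omega_{\bar x_j(c)})_{j\in J_1}$. For $c<c'$ in one class, apply (14) at level $c'$ to $z=\bar x(c)$. By (8),

$$c'-c\le C\|\omega(c')-\omega(c)\|^2.$$

In particular, $c$ is a function of $\omega(c)$ on this class. The points $\omega(c)$ lie in a product of spheres of total dimension at most two, which is a finite union of Lipschitz images of a square. Lemma 1 in the appendix shows that the class has measure zero. ∎

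We can now prove the main convergence result.

**PROPOSITION 4.2.** *Let $\phi\in\Phi$. Assume* (A1)–(A3), *$\inf\mu_k>0$, $\epsilon_k\to0$, and one of the following:*

(a) *$\kappa=0$;*

(b) *$\nu(\mathcal K)\le2$;*

(c) *$f$ is semialgebraic, or agrees on the feasible set with a function in $C^m(\mathbb R^m)$.*

*Then $f(\zeta^k)\to f_*$, the sequence $\{\zeta^k\}$ is bounded, and all its accumulation points solve* (1).

*Proof.* The last two claims follow from the first by (A3) and lower semicontinuity. Suppose that (12) holds.

(a) In Lemma 4.2 we have $\bar s\in\mathcal K$. Hence $F\ge\alpha>f_*$ everywhere, a contradiction.

(b) We may assume $\kappa>0$. Call an ascent *pinned* if there is a fixed ray $G=\mathbb R_+(1,\omega)$, with $\|\omega\|=1$, such that $\max_{l\le k\le r}\operatorname{dist}(x_1^k,G)\to0$.

*Case 1. Some $(\alpha,\beta)$-ascent is pinned.* For $c\in(\alpha,\beta)$, apply Lemma 4.2 to a subascent with lower level $c$. The resulting point has $\bar x_1\in G$. If $\bar x_1=0$, then $c\in V(\{0\})$. Otherwise $\bar s_1\perp G$, and $c\in V(G)$. Thus $(\alpha,\beta)\subseteq V(\{0\})\cup V(G)$, contradicting Lemma 4.3.

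*Case 2. No ascent is pinned.* Fix an $(\alpha,\beta)$-ascent $[l,r]$ and $c\in(\alpha,\beta)$. For $0<\delta<\beta-c$, consider its $(c,c+\delta)$-subascent $[l',r']$. We claim that infinitely many of these intervals contain an index $i$ with

$$\lambda_2(x_1^i)\le\delta\qquad\text{or}\qquad\lambda_1(x_1^i)\ge(r-i)^{-4}. \tag{15}$$

Suppose not. By (13), $\lambda_1(x_1^k)\to0$ uniformly on $[l',r']$, and eventually $\|\hat x_1^k\|\ge\delta/4$ there. Lemma 3.1(c) gives

$$\sum_{k=l'+1}^{r'}\|\omega_{x_1^k}-\omega_{x_1^{k-1}}\|\le C\delta^{-1/2}\sum_{k\le r'}(r-k)^{-2}\to0.$$

A subsequence along which $\omega_{x_1^{l'}}$ converges is then a pinned ascent. This contradiction proves the claim.

Letting $\delta\to0$ and selecting diagonally, we obtain intervals $[i,r]\subseteq[l,r]$ such that

$$i\to\infty,\qquad T:=r-i\to\infty,\qquad F_i\le c+o(1),\qquad F_k>c\quad(i<k\le r).$$

We may assume that $x^i\to\bar x$, so that $F(\bar x)\le c$, and that the same alternative in (15) always holds. Under the first alternative $\bar x_1=0$, and we put $G=\{0\}$. Under the second $|\ln\lambda_1(x_1^i)|=o(T)$, and we put $G=\mathcal K^{n_1}$.

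Let $z$ be as in (14). By Lemma 4.1, Lemma 3.3 applies to each block of the strings $x^i,\dots,x^r$. We use part (c) for $j\in J_1(\bar x)$, and part (a) or (b) for every other block, including the first. Summing (10) gives

$$(\sigma_r-\sigma_i)\,[F(z)-c+o(1)]\ge-T\Big[C\sum_{j\in J_1(\bar x)}\langle z_j,u_{\bar x_j}^{(1)}\rangle+o(1)\Big].$$

Since $\sigma_r-\sigma_i\ge T\inf\mu_k$, (14) follows. Thus $(\alpha,\beta)\subseteq V(\{0\})\cup V(\mathcal K^{n_1})$, again contradicting Lemma 4.3.

(c) By semialgebraic cell decomposition [9], $\operatorname{dom}F$ is a finite union of $C^m$ manifolds $\mathcal M$ of dimension at most $m$ with two properties. The restriction $F|_{\mathcal M}$ is $C^m$, and each block stays in the interior, in the nonzero boundary, or at the origin of its cone.

Take any $\alpha\in(f_*,\bar f)$ and the pair $\bar x,\bar s$ from Lemma 4.2, with $\bar x\in\mathcal M$. By (8), $\langle\bar s,z\rangle=O(\|z-\bar x\|^2)$ for $z\in\mathcal M$ near $\bar x$. Hence $\bar x$ is a critical point of $F|_{\mathcal M}$. The critical values of finitely many such functions therefore cover $(f_*,\bar f)$. This contradicts Sard's theorem [13], by which they have measure zero. ∎

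## 5. Sharpness of the logarithmic tolerance.

For the construction in this section, assume $\kappa>0$ and $\nu(\mathcal K)\ge3$, and fix the bounds in (3). For a factor with $d_j=0$, we make the corresponding block of $A\zeta+b$ identically $e$. Such factors play no role, so we suppose that all $d_j\ge1$. Let $\zeta_j\in\mathbb R^{d_j+1}$ and

$$A\zeta+b=\big((1,\zeta_1),\dots,(1,\zeta_N)\big).$$

The feasible set is a product of unit balls, and (A2) holds. We write $\zeta_j=(1-\lambda_j)\omega_j$ with $\|\omega_j\|=1$, and call $\lambda_j$ the *depth* and $\omega_j$ the *direction* of block $j$.

**LEMMA 5.1.** *There are $c_0>0$ and a curve $\gamma=(\gamma_1,\dots,\gamma_N)$ on $[0,1]$, with each $\gamma_j(t)$ a unit vector in $\mathbb R^{d_j+1}$, such that for all $s,t$ and every $i$,*

$$c_0|s-t|\le\sum_{j\ne i}\|\gamma_j(s)-\gamma_j(t)\|^2\le\|\gamma(s)-\gamma(t)\|^2\le|s-t|.$$

*Proof.* Let $\Gamma:[0,1]\to\mathbb R^3$ be the curve of Lemma 2 in the appendix. Distribute the rows $(1,l,l^2)$, $1\le l\le\sum_jd_j$, among matrices $M_j\in\mathbb R^{d_j\times3}$. Any three of these rows are independent, and at least three remain when one $M_i$ is deleted. For a sufficiently small $\tau>0$, take

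$$\gamma_j(t)=\Big(\tau M_j\Gamma(t),\ \sqrt{1-\|\tau M_j\Gamma(t)\|^2}\Big).\qquad∎$$

Set

$$\rho_-=\frac{\kappa}{2\bar\mu},\qquad\rho_+=\frac{2\kappa}{\underline\mu},\qquad\eta=\frac{c_0\rho_-}{10},\qquad\theta=1+\frac\eta{\rho_+}.$$

Let $\mathcal T$ be the compact set of pairs $(t,\rho)\in[0,1]\times[-\eta,\rho_+]^N$ such that either $t=0$ or at most one $\rho_j$ is less than $\rho_-$. Define $f=\max_{(t,\rho)\in\mathcal T}q_{t,\rho}$, where

$$q_{t,\rho}(\zeta)=3\eta t+\sum_{j=1}^N\rho_j\langle\gamma_j(t),\zeta_j-\gamma_j(t)\rangle+\frac\eta2\|\zeta-\gamma(t)\|^2. \tag{16}$$

The function $f$ is finite and strongly convex, so (A1) and (A3) hold.

**LEMMA 5.2.** *The function $f$ has the following properties.*

(a) *$f(\gamma(s))=3\eta s$ for $s\in[0,1]$, and $\gamma(0)$ is the unique minimizer.*

(b) *If $\zeta_j=(1-\lambda_j)\gamma_j(0)$ with $\lambda_j\in[0,1]$ for all $j$, then $\big(-\eta(1+\lambda_j)\gamma_j(0)\big)_j\in\partial f(\zeta)$.*

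(c) *There is $K>0$ such that $g\in\partial_{K\delta}f(\zeta)$ whenever $0<\delta\le1$, $(s,\rho)\in\mathcal T$, and for all $j$,*

$$0\le\lambda_j\le\delta,\qquad\|\omega_j-\gamma_j(s)\|\le\sqrt\delta,\qquad\|g_j-\rho_j\omega_j\|\le\sqrt\delta.$$

*Proof.* (a) Since the $\gamma_j$ are unit vectors,

$$q_{t,\rho}(\gamma(s))=3\eta t+\tfrac12\sum_j(\eta-\rho_j)\|\gamma_j(s)-\gamma_j(t)\|^2.$$

If at most one $\rho_j$ is less than $\rho_-$, Lemma 5.1 bounds the last term by $(\eta-c_0\rho_-/2)|s-t|=-4\eta|s-t|$. If $t=0$, that term is at most $\eta s$. In both cases,

$$q_{t,\rho}(\gamma(s))\le3\eta s-\eta|s-t|, \tag{17}$$

with equality when $t=s$. Also, $f(\zeta)\ge q_{0,0}(\zeta)=\frac\eta2\|\zeta-\gamma(0)\|^2$. This proves (a).

(b) Expanding the quadratic (16) about $\gamma(s)$ gives

$$q_{t,\rho}(\zeta)=q_{t,\rho}(\gamma(s))+\sum_j\big\langle(\rho_j-\eta)\gamma_j(t)+\eta\gamma_j(s),\,\zeta_j-\gamma_j(s)\big\rangle+\frac\eta2\|\zeta-\gamma(s)\|^2. \tag{18}$$

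Take $s=0$. The first term is nonpositive. Since $0\le\langle\gamma_j(t),\gamma_j(0)\rangle\le1$, the second term is

$$\sum_j\lambda_j\big[(\eta-\rho_j)\langle\gamma_j(t),\gamma_j(0)\rangle-\eta\big]\le\eta\sum_j\lambda_j.$$

Both bounds are attained at $t=0$, $\rho=(-\eta,\dots,-\eta)$. This quadratic is therefore active at $\zeta$, and its gradient is the stated vector.

(c) The hypotheses give $\|\zeta_j-\gamma_j(s)\|\le2\sqrt\delta$ and $|\langle\gamma_j(s),\zeta_j-\gamma_j(s)\rangle|\le2\delta$. By (17), (18), and Lemma 5.1,

$$f(\zeta)\le\max_t\Big[3\eta s-\eta|s-t|+C\sqrt{\delta|s-t|}+C\delta\Big]\le3\eta s+C\delta.$$

Put $v=(\rho_j\gamma_j(s))_j$. Then $\|g-v\|\le C\sqrt\delta$ and $|\langle g,\zeta-\gamma(s)\rangle|\le C\delta$. For every $\xi\in\mathbb R^m$,

$$f(\xi)\ge q_{s,\rho}(\xi)\ge3\eta s+\langle g,\xi-\gamma(s)\rangle-\frac{\|g-v\|^2}{2\eta}\ge f(\zeta)+\langle g,\xi-\zeta\rangle-C\delta.$$

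All constants here depend only on $N$, $\eta$, and $\rho_+$. ∎

We shall prescribe the iterates and let the equation in (2) determine $g^k$. Put $B(\lambda)=\phi''(\lambda)+\phi''(2-\lambda)$. By (7), a move of block $j$ from $(1-\lambda')\omega'$ to $(1-\lambda)\omega$ at step $k$ produces

$$\mu_kg_j^k=B(\lambda)\Big[\lambda-\lambda'-\tfrac{1-\lambda'}2\|\omega-\omega'\|^2\Big]\omega+2a(x_j^k)(1-\lambda')\big(\omega'-\langle\omega,\omega'\rangle\omega\big). \tag{19}$$

**LEMMA 5.3.** *There is $\delta_0\in(0,\frac12]$ such that the following hold for depths in $(0,\delta_0]$ and step sizes satisfying* (3).

(a) *If $\omega=\omega'$ and $\lambda\ge\lambda'/\theta$, then $g_j^k=\rho_j\omega$ with $\rho_j\in[-\eta,\rho_+]$. If moreover $\lambda=2\lambda'$, then $\rho_j\ge\rho_-$.*

(b) *If $\lambda=\lambda'=\delta$ and $\|\omega-\omega'\|\le2\delta^{3/2}$, then $\|g_j^k\|\le\sqrt\delta$.*

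(c) *If each block $j$ has direction $\gamma_j(0)$, there is an exact step, with $g^k\in\partial f(\zeta^k)$, that keeps the directions and divides every depth by at least $\theta$.*

*Proof.* Choose $\delta_0$ so that $\kappa\le\lambda B(\lambda)\le2\kappa$ on $(0,\delta_0]$.

(a) By (19), $\rho_j=\mu_k^{-1}\lambda B(\lambda)(1-\lambda'/\lambda)$, and the bounds follow.

(b) By (5), $a(x_j^k)\le C\ln(1/\delta)$. Hence $\|g_j^k\|\le C(\delta^2+\delta^{3/2}\ln(1/\delta))$, and it suffices to decrease $\delta_0$.

(c) By the intermediate value theorem, the equation $B(\lambda)(\lambda'-\lambda)=\mu_k\eta(1+\lambda)$ has a root $\lambda\in(0,\lambda')$. Use this root in each block. The step is exact by Lemma 5.2(b), and $\lambda'/\lambda-1\ge\underline\mu\eta/(2\kappa)=\theta-1$. ∎

Fix a positive integer $Q$ with $\theta^Q\ge2$. The next lemma builds an excursion along $\gamma$ in which the blocks turn one at a time.

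**LEMMA 5.4.** *Let $h\in(0,1]$, let $L$ be a positive integer with $\delta:=h/L\le\delta_0$, and put $R=\lceil1/\delta\rceil$. There is an integer $U\le(R+1)(Q+1)^{2LN}$ with the following property.*

*From any point with directions $\gamma_j(0)$ and depths in $(0,\delta2^{-U}]$, and for any step sizes satisfying* (3), *the APM with tolerance $K\delta$ admits $U$ steps that end with the same directions. During these steps all depths are at most $\delta$, and the set of iterates is within Hausdorff distance $C\sqrt\delta$ of $\gamma([0,h])$.*

*Proof.* Let $t_i=\delta\min\{i,2L-i\}$ for $0\le i\le2L$. We use $2L$ rounds of $N$ stages each. In the $j$th stage of round $i$, block $j$ is *active* and turns from $\gamma_j(t_{i-1})$ to $\gamma_j(t_i)$.

Number all stages consecutively by $s=1,\dots,S$, where $S=2LN$, and define

$$U_S=0,\qquad U_{s-1}=(Q+1)U_s+R+1,\qquad U=U_0.$$

The stated bound on $U$ follows from this recursion. During stage $s$, the active block makes the following moves:

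1. It sets its depth to $\delta$ in one step, keeping its direction.
2. It turns at depth $\delta$ along the shortest great-circle arc, in $R$ equal steps.
3. It divides its depth by $\theta$ in each of $QU_s$ steps, keeping its direction.

At every one of these steps, each other block keeps its direction and doubles its depth.

Exactly $U_s$ steps remain after stage $s$, and the block that was active then has depth $\delta\theta^{-QU_s}\le\delta2^{-U_s}$. Together with the initial bound, this shows that no depth ever exceeds $\delta$. In round $i$, each direction $\omega_j$ is within $\sqrt\delta$ of $\gamma_j(t_i)$, which gives the claim on the Hausdorff distance. Each turning step changes the direction by at most $\frac\pi2\sqrt\delta/R\le2\delta^{3/2}$.

By Lemma 5.3(a), every inactive block has $g_j^k=\rho_j\omega_j$ with $\rho_j\in[\rho_-,\rho_+]$. By parts (a) and (b) of that lemma, the active block has $\|g_j^k-\rho_j\omega_j\|\le\sqrt\delta$ for some $\rho_j\in[-\eta,\rho_+]$, where we take $\rho_j=0$ while it turns. Thus $(t_i,\rho)\in\mathcal T$, and Lemma 5.2(c) gives $g^k\in\partial_{K\delta}f(\zeta^k)$. ∎

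**PROPOSITION 5.1.** *Let $\phi\in\Phi$ have $\kappa>0$, let $\nu(\mathcal K)\ge3$, and consider the problem constructed above. There is $c_1>0$ such that the following holds. For all step sizes satisfying* (3), *all $h\in(0,1]$, and every nonincreasing sequence $\{\epsilon_k\}$ with*

$$\limsup\epsilon_k\ln k>c_1h,$$

*the APM admits a sequence whose set of accumulation points is exactly $\gamma([0,h])$. Only $\gamma(0)$ is optimal, and $\limsup f(\zeta^k)-f_*=3\eta h$.*

*Proof.* Put $\Lambda=4N\ln(Q+1)$ and $c_1=2K\Lambda$. Start with directions $\gamma_j(0)$ and depths $\delta_0$. Suppose that the sequence has been built up to an index $l$ at which the directions are $\gamma_j(0)$ and the depths are at most $\delta_0$.

Choose a large $r$ with $\epsilon_r\ln r>c_1h$, and take $L=\lfloor\ln r/\Lambda\rfloor$ in Lemma 5.4. Then $U=O(\sqrt r\ln r)$, and

$$K\delta\le\frac{2K\Lambda h}{\ln r}\le\epsilon_r\le\epsilon_k\qquad(k\le r).$$

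Take the exact steps of Lemma 5.3(c) from index $l$ to index $r-U$. If $r$ is large enough, the depths are then at most $\delta_0\theta^{-(r-U-l)}\le\delta2^{-U}$. The excursion of Lemma 5.4 can therefore occupy steps $r-U+1,\dots,r$.

Repeat with $r$ in place of $l$. As $\delta\to0$, the excursions converge to $\gamma([0,h])$ in Hausdorff distance, and the iterates between them converge to $\gamma(0)$. Lemma 5.2(a) gives the remaining claims. ∎

*Remark* 5.1. Let $E=\limsup\epsilon_k\ln k$. For this problem, under (3) and for nonincreasing tolerances with $0<E\le c_1$, Propositions 4.1(b) and 5.1 show that the supremum of $\limsup f(\zeta^k)-f_*$ over all runs lies between $(3\eta/c_1)E$ and $E$. Thus the bound in Proposition 4.1(b) is sharp up to a constant factor.

We now combine the upper and lower bounds.

**COROLLARY 5.1.** *Let $\phi\in\Phi$, let $\mathcal K$ be any product of SOCs, let $\{\mu_k\}$ satisfy* (3), *and let $\{\epsilon_k\}$ be nonincreasing. Then $f(\zeta^k)\to f_*$ for every problem* (1) *satisfying* (A1)–(A3) *and every sequence generated by the APM if and only if* (4) *holds.*

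*Proof.* Sufficiency follows from Propositions 4.1(b) and 4.2. Necessity in the second line of (4) follows from Proposition 5.1. For the first line, suppose that $\epsilon_k\ge\epsilon>0$ for all $k$. Take $A=I$, $b=0$, and $f(\zeta)=\epsilon\|\zeta\|^2/\|e\|^2$. The nonoptimal constant sequence $\zeta^k=e$ satisfies (2) with $g^k=0$. ∎

## 6. Conclusions.

For step sizes bounded above and away from zero, nonincreasing tolerances, and problems satisfying (A1)–(A3), we have found the exact error tolerance of the algorithm in [11] for every kernel in $\Phi$ and every product of SOCs. The requirement $o(1/k)$ can always be relaxed to $o(1/\ln k)$. It can be relaxed further precisely when $\kappa=0$ or $\nu(\mathcal K)\le2$, and then vanishing errors suffice.

The objective in the lower bound is necessarily neither semialgebraic nor of class $C^m$, by Proposition 4.2(c). We have not determined the least smoothness that excludes such examples, nor the exact tolerance for vanishing step sizes or for symmetric cones of higher rank.

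## Appendix A.

The first lemma is the planar case of the density argument behind Sard's theorem for $C^{1,1}$ functions; see Bates [3]. We include a proof for completeness.

**LEMMA 1.** *Let $E\subset\mathbb R^2$ be bounded, and let $\vartheta:E\to\mathbb R$ satisfy $|\vartheta(v)-\vartheta(w)|\le C\|v-w\|^2$. Then $\vartheta(E)$ has measure zero.*

*Proof.* Extending $\vartheta$ by continuity, we may assume that $E$ is compact. Fix a positive integer $L$, and let $v$ be a density point of $E$. For all small $t$, every disc of radius $t/L$ centered within distance $t$ of $v$ meets $E$. Each $w\in E$ with $\|w-v\|\le t$ can thus be joined to $v$ by $L$ steps in $E$, each of length at most $3t/L$. Hence $|\vartheta(w)-\vartheta(v)|\le9Ct^2/L$.

By the Lebesgue density and Vitali covering theorems, disjoint closed discs with such centers $v$ and radii $t\le1$ cover almost all of $E$. Their total area is bounded independently of $L$, so the covered part of $E$ has an image of measure $O(1/L)$. The remainder can be covered by discs whose squared diameters have arbitrarily small sum, so its image is null. Let $L\to\infty$. ∎

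**LEMMA 2** (Assouad [1, Proposition 4.4], with exponent $1/2$). *There are $\Gamma:[0,1]\to\mathbb R^3$ and $C\ge1$ such that*

$$C^{-1}|s-t|^{1/2}\le\|\Gamma(s)-\Gamma(t)\|\le C|s-t|^{1/2}\qquad\text{for all }s,t\in[0,1].$$
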